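\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\def\T{^{\rm T}}
\def\M{{\mathbb M}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\tY{\widetilde Y}
\def\hC{\widehat C}
\def\Ks{K_{\rm stat}}
\def\Kc{K_{\rm comp}}
\def\ps{\psi_{\rm stat}}
\def\pc{\psi_{\rm comp}}
\def\lp{\lessapprox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}

\begin{document}
\title{Statistical and computational limits of large-scale multi-response
regression with incomplete outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many outcomes must be observed to fit a sparse reduced-rank
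regression with $n$ subjects, $q$ responses and $p$ predictors, of which $s$
are active. For Gaussian designs with bounded rank and constant noise level,
exhaustive search needs about $q+s$ outcomes. We show that the answer for
polynomial-time procedures is
\[
q+s+\sqrt{q\min\{n,\,p,\,s^2\}}
\]
up to subpolynomial factors. Sufficiency is unconditional, and necessity
holds under a secret leakage planted clique conjecture of Brennan and
Bresler. Spreading a fixed number of outcomes over more subjects therefore
leaves the minimax rate unchanged but can make the problem intractable. The
upper bound follows from a risk bound that holds at every rank and missing
rate, with no eigen-gap or minimum signal condition. We prove this bound
optimal in polynomial time, under the same conjecture, for both sparsely and
densely observed outcomes, and give a matching low-degree bound in between.
\end{abstract}

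\section{Introduction}

Sparse reduced-rank regression explains many responses by a few latent
factors, each built from a few predictors. With complete data its
statistical theory is well developed. Bunea, She and Wegkamp \cite{bsw}
showed that a combinatorial search estimates a coefficient matrix of rank $r$
with $s$ nonzero rows at the cost of about $r(q+s)$ parameters. Ma, Ma and
Sun \cite{mms} reached this rate in polynomial time when the nonzero singular
values are large enough.

When there are many responses, most of them may be unrecorded for any given
subject. Dong, Li and Zheng \cite{dlz} proposed a scalable procedure for this
situation, called PEER. It completes the response matrix without using the
predictors and then runs one Lasso for each estimated factor. Their theory
requires the number $m$ of observed outcomes to exceed $r(n\vee q)$, and it
bounds the squared error per response of each layer by $sr(n\vee q)/m$, up to
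logarithms. This can be far above the parameter count. Is the excess a defect
of one procedure, or is it the price of being scalable?

Related work supplies parts of an answer. Reduced-rank regression with missing
responses \cite{mai} and inductive matrix completion \cite{yang} have been
analyzed without sparsity. The row space of a tall matrix can be estimated
from about $\sqrt{nq}$ entries, which is too few to complete it
\cite{ms,cai,sz}; see also \cite{cao}. Moment methods for tasks with
independent designs appear in \cite{kong,tjj}, and the factor $\sqrt q$ is
familiar from the recovery of a common support \cite{kolar}. Computational
lower bounds are known for related unsupervised models \cite{mw,bbh,egv}, for
mixtures of sparse regressions \cite{bb}, for clustering with missing entries
\cite{even}, and under nonrandom missingness \cite{verchand}. As far as we
know, no earlier work determines what efficient algorithms can achieve in the
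model of \cite{dlz}, where sparsity, low rank and shared subjects act together.

This paper makes three contributions. First, we give a polynomial-time
estimator with risk of order
\[
\frac{\sigma^2}{m}\Big[r(q+s)+\sqrt q\,\min\{r\sqrt n,\ r\sqrt p,\ s\}\Big]
\]
up to logarithms, whereas the minimax risk contains only the first term.
Second, we reduce a planted clique problem to this regression model, with
standard Gaussian design and outcomes missing completely at random. The
reduction shows that the second term is unavoidable for sparsely observed
outcomes and also for complete data. For bounded rank and noise level it
determines the number of outcomes needed in polynomial time, for all relative
sizes of $n,p,q,s$ with $n\gtrsim s$ up to logarithms. Third, we prove a
low-degree bound that covers the remaining missing rates.

Section \ref{sec:model} describes the model and the estimator. Section
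\ref{sec:theory} states the results, and Section \ref{sec:disc} discusses
their scope. The proofs are in the Appendix.

\section{Model and Methodology}\label{sec:model}

\subsection{Model setting}

Consider the model
\begin{equation}\label{model}
Y=XC^*+E,\qquad X\in\R^{n\times p},\quad C^*\in\R^{p\times q}.
\end{equation}
We observe $X$ and the entries $y_{ij}$ with $(i,j)$ in a set $\M$. Write
$P_\M(Y)$ for $Y$ with its other entries set to zero. Let
$1\le r\le s\wedge q$ and $s\le p$. The class $\mathcal C$ consists of the
matrices of rank at most $r$ that have at most $s$ nonzero rows and whose
columns have Euclidean norm at most one. The last requirement plays the role
of the bound on $\norm{XC^*}_{\max}$ in \cite{dlz}. The risk of an estimator is
\[
\mathcal R(\hC)=\sup_{C^*\in\mathcal C}q^{-1}\E\norm{\hC-C^*}_F^2 .
\]
Let $\alpha$ be the probability that an outcome is observed, and put
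$m=\alpha nq$. Define
\begin{gather*}
d=\min\{n,\,p,\,\lfloor s^2/r^2\rfloor\},\qquad
\Ks=r(q+s),\qquad \Kc=r\big(q+s+\sqrt{qd}\,\big),\\
\ps=1\wedge(\sigma^2\Ks/m),\qquad \pc=1\wedge(\sigma^2\Kc/m).
\end{gather*}

Throughout, $N=\max\{n,p,q,3\}$, and $\norm{\cdot}$ is the Euclidean or the
operator norm. The letter $c$ denotes positive constants that may change from
line to line and may depend on the number $\kappa$ below. We write
$a\lesssim b$ for $a\le cb$, and $a\lp b$ for $a\le c(\log N)^cb$. For
$T\subset[p]$, $\Pi_T$ is the orthogonal projection onto the span of the
columns of $X$ indexed by $T$.

\subsection{Screening, subspace estimation and parallel regression}

Let $\tY=\alpha^{-1}P_\M(Y)$. For an orthogonal projection $\Pi$ determined
by $X$, define the $q\times q$ matrix
\begin{equation}\label{gram}
S(\Pi)=\tY\T\Pi\tY-\diag\Big(\sum_i\Pi_{ii}
\big\{(1-\alpha)\tY_{ij}^2+\sigma^2\big\}\Big)_{j\le q}.
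\end{equation}
Given $X$, it is unbiased for $(XC^*)\T\Pi XC^*$. The diagonal correction
adapts that of Lounici \cite{lounici}.

\medskip\noindent\textbf{Algorithm 1.} Split the subjects into $R+2$ folds of
size $n_0=\lfloor n/(R+2)\rfloor$, where $R=\lceil c\log N\rceil$. In each
step, $X$, $\tY$, $\Pi_T$ and $S$ refer to the current fold.
\begin{enumerate}
\item If $d=n\wedge p$, set $T=[p]$. Otherwise start from $T=\emptyset$ and do
the following on each of the first $R$ folds. For $a\notin T$, let $b_a$ be
the unit vector in the direction of $(I-\Pi_T)Xe_a$. Add to $T$ the $s$
indices with the largest scores $\tr S(b_ab_a\T)$, or all remaining indices
if there are fewer than $s$.
\item On fold $R+1$, let $\widehat V=(\widehat v_1,\dots,\widehat v_r)$ hold
orthonormal eigenvectors for the $r$ largest eigenvalues of $S(\Pi_T)$.
\item On fold $R+2$, with $\lambda=c(\log N)^c\sigma/\sqrt{\alpha n_0}$, solve
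in parallel for $k\le r$
\[
\widehat u_k\in\arg\min_u\ n_0^{-1}\norm{\tY\widehat v_k-Xu}^2+\lambda\norm u_1 .
\]
Return $\sum_k\widehat u_k\widehat v_k\T$ with each column projected onto the
unit ball.
\end{enumerate}

Step 3 keeps the parallel structure of PEER. The main difference is that we
estimate the right singular space first, as \cite{mms} does for complete
data. The $n$ factor scores are never estimated from the outcomes alone, so
the method can work when most subjects have a single outcome or none.

\section{Theoretical properties}\label{sec:theory}

\subsection{Technical conditions}

\begin{condition}\label{c1}
The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and the
eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The entries of $E$ are
independent $\mathcal N(0,\sigma^2)$ variables with $1\le\sigma\le N$. Each
pair $(i,j)$ belongs to $\M$ independently with probability $\alpha\in(0,1]$.
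Finally, $X$, $E$ and $\M$ are independent.
\end{condition}

\begin{condition}\label{c2}
$n\ge c_0s\log^2N$ for a sufficiently large constant $c_0=c_0(\kappa)$.
\end{condition}

\begin{condition}[Planted clique with two scales]\label{c3}
Let a vertex set consist of two known parts $\mathsf A$ and $\mathsf B$ whose
sizes tend to infinity and are polynomially related. Let $\mathsf B$ be divided
into $k_B$ known cells of equal size. Under $H_0$, each edge is present
independently with probability $1/2$. Under $H_1$, a clique is added on a
uniform $k_A$-subset of $\mathsf A$ together with one uniform vertex of each
cell. If $k_A\le|\mathsf A|^{1/2-\delta}$ and
$k_B\le|\mathsf B|^{1/2-\delta}$ for a fixed $\delta>0$, then no randomized
polynomial-time test has both error probabilities tending to zero.
\end{condition}

In Condition \ref{c1}, $\Sigma$ is unknown, while
$r,s,\alpha,\sigma,\kappa$ are known. A noise level below one can be raised to
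one by adding noise. Condition \ref{c2} is the usual requirement of sparse
regression, with one more logarithm for the sample splitting. It concerns the
number of subjects, and each response may be observed far fewer than $s$ times.

Condition \ref{c3} is an unproved conjecture and is used only for the
computational lower bound. It is the instance of the secret leakage planted
clique conjecture \cite[Conjecture 2.2]{bb} that underlies the $k$-part
bipartite conjecture of that paper. We do not know whether it follows from
the ordinary planted clique conjecture. As usual, algorithms may use real
arithmetic and Gaussian sampling, and are given the scalar parameters.

\subsection{Main results}

We begin with the accuracy of the first two steps.

\begin{lemma}\label{l:sub}
Under Conditions \ref{c1} and \ref{c2}, if $m\ge\Kc$, then with probability
at least $1-N^{-2}$,
\[
q^{-1}\norm{C^*(I-\widehat V\widehat V\T)}_F^2\lp\sigma^2\Kc/m .
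\]
\end{lemma}

\begin{theorem}[Risk in polynomial time]\label{t:up}
Under Conditions \ref{c1} and \ref{c2}, Algorithm 1 with sufficiently large
constants runs in polynomial time and satisfies $\mathcal R(\hC)\lp\pc$.
\end{theorem}

No assumption is made on the singular values of $C^*$. Since
$\Kc\le3r(n\vee q)$, the rate is smaller than the squared bound of
\cite[Theorem 3.1]{dlz} by a factor of at least $s$, up to logarithms. The
settings differ, however: that theorem allows fixed designs and nonuniform
sampling, and it estimates individual layers under an eigen-gap.

The next result is the benchmark without computational constraints. It is a
routine extension of the complete-data theory of \cite{bsw,mms}.

\begin{proposition}[Minimax risk]\label{p:stat}
Under Condition \ref{c1}, every estimator has $\mathcal R(\hC)\gtrsim\ps$. If
Condition \ref{c2} also holds, some estimator has $\mathcal R(\hC)\lp\ps$.
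\end{proposition}

Our main theorem shows that the gap between the two rates is intrinsic.

\begin{theorem}[Computational lower bound]\label{t:low}
Assume Conditions \ref{c1} and \ref{c3}, with $\Sigma=I$. Consider any
sequence of parameters with $N\to\infty$ such that
\[
\text{\rm(a)}\quad m\le\tfrac12\sqrt{nq}\qquad\text{or}\qquad
\text{\rm(b)}\quad m\ge qd/\log N .
\]
For every $\epsilon>0$, every randomized polynomial-time estimator satisfies
$\mathcal R(\hC)\ge N^{-\epsilon}\pc$ for all large $N$.
\end{theorem}

Case (b) includes complete data and every fixed missing rate. Thus a signal
condition such as that of \cite{mms} cannot simply be dropped. Case (a) is
the harder one to prove, and it determines how many outcomes are needed.

\begin{corollary}[Number of observed outcomes]\label{cor}
Assume Conditions \ref{c1} and \ref{c2}, let $r\sigma=N^{o(1)}$, fix
$\epsilon>0$, and put
\[
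m^*=q+s+\sqrt{q\min\{n,p,s^2\}} .
\]
\begin{enumerate}
\item[\rm(i)] If $m\ge N^\epsilon m^*$, Algorithm 1 has risk at most
$N^{-\epsilon+o(1)}$.
\item[\rm(ii)] If $m\le N^{-\epsilon}m^*$, $\Sigma=I$ and Condition \ref{c3}
holds, every polynomial-time estimator has risk at least $N^{-o(1)}$.
\item[\rm(iii)] Without the restriction to polynomial time, the corresponding
threshold is $q+s$.
\end{enumerate}
\end{corollary}

For example, let $s=q$ and $n=p=q^3$. The theory of PEER requires at least
$q^3$ outcomes. Separate Lassos need about $q^2$, as does subspace estimation
without covariates. The polynomial-time threshold is $q^{3/2}$, and the
statistical threshold is $q$.

The corollary also says when PEER is right to ignore the predictors in its
first step. If $n\le p\wedge s^2$, the threshold is $q+s+\sqrt{nq}$, and the
last term is the cost of finding the row space of $Y$ without covariates. The
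covariates remove this cost statistically, but no efficient algorithm can use
them to do so. There is a consequence for study design as well. Suppose that
$p\ge s^2$ and $q\le s^2$. With $n$ close to $s$, about $q+s$ outcomes suffice
in polynomial time. With $n\ge s^2$, about $s\sqrt q$ are needed.

Between cases (a) and (b) we have no reduction. The hard instances in Theorem
\ref{t:low} are sums of $r$ independent layers of rank one. The next theorem
shows that such a layer is invisible to low-degree polynomials \cite{kwb} at
every missing rate. Its restriction $m\wedge d\ge q$ loses nothing, since
otherwise $\pc\lesssim\ps$.

\begin{theorem}[Low-degree bound]\label{t:ld}
Assume Condition \ref{c1} with $\Sigma=I$ and $m\wedge d\ge q$, and fix
$\epsilon>0$. Let $C^*=\theta uv\T$, where $u$ is the normalized indicator of
a uniform $\lfloor\sqrt d\rfloor$-subset of $[d]$, $v$ is independent and
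uniform on $\{\pm1\}^q$, and
$r\theta^2\le N^{-\epsilon}\min\{1,\sigma^2r\sqrt{qd}/m\}$. With probability
tending to one over $(\M,P_\M(Y))$, every polynomial $f$ of degree at most
$N^{\epsilon/4}$ satisfies
\[
\big|\E\{f(X)\mid\M,P_\M(Y)\}-\E f(X)\big|\lesssim
N^{-\epsilon/4}\{\operatorname{Var}f(X)\}^{1/2}.
\]
\end{theorem}

The polynomial may be chosen after seeing the outcomes, so arbitrary
processing of the response matrix is allowed. The theorem is unconditional,
but it is only evidence of hardness for general algorithms.

\section{Discussion}\label{sec:disc}

With incomplete outcomes, the price of computational efficiency is the term
$r\sqrt{qd}$. The three quantities in $d$ correspond to three ways of relating
responses to one another: through shared subjects, through the span of all
predictors, and through individual predictors. Under Condition \ref{c3}, no
combination of them needs polynomially fewer outcomes than the best one alone.

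Some questions remain open. For $\sqrt{nq}\ll m\ll qd$, the optimality of
$\pc$ is supported only by Theorem \ref{t:ld}. This range does not affect
Corollary \ref{cor}, but it can affect the threshold when $r$ or $\sigma$
grows polynomially. We have not optimized the logarithmic factors or studied
the algorithm numerically. Fixed designs and nonuniform sampling are also
left for future work.

\appendix
\section{Proofs of main results}

Put $t=\alpha n=m/q$ and $\omega=\sigma/\sqrt\alpha$. We write w.h.p.\ for
``with probability at least $1-N^{-D}$'', where $D$ is a fixed number that can
be made as large as needed by enlarging the constants. We use the matrix
Bernstein inequality \cite{tropp1} in the following form. If $A_i$ are
independent centered matrices of dimensions at most $N$ with
$\norm{A_i}\le b$, then w.h.p.
\[
\Big\|\sum A_i\Big\|\lp
\Big\|\sum\E A_iA_i\T\Big\|^{1/2}+\Big\|\sum\E A_i\T A_i\Big\|^{1/2}+b .
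\]

In the upper bounds we work on one fold at a time, conditionally on the
earlier folds. Write $M=XC^*$ and $W=\tY-M$. W.h.p.\ all entries of $X$ and
$M$ are $\lp1$ in absolute value, and no error exceeds $\sigma\log N$ in
absolute value. We may therefore replace larger errors by zero. This keeps them
centered and changes their variance by less than $\sigma^2N^{-D}$ for large
$N$, which is negligible below. Given $X$, the entries of $W$ are then
independent and centered, with
\begin{equation}\label{W}
\E W_{ij}^2\lp\omega^2,\qquad |W_{ij}|\lp\sigma/\alpha=\omega\sqrt{n/t}.
\end{equation}

Call a projection $\Pi$ of rank $h$ \emph{flat} if $\max_i\Pi_{ii}\lp h/n$.
The law of $X$ is invariant under $X\mapsto OX$ for orthogonal $O$. Hence, for
fixed $T$, the column spaces of $\Pi_T$, $\Pi_TM$ and $b_a$ are uniformly
distributed given their dimensions, and their projections are flat w.h.p.

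We need three more lemmas. All lemmas are proved in Appendix \ref{appB}.

\begin{lemma}\label{l:gram}
Let $t\ge1$. Condition on $X$ such that \eqref{W} holds, and let $\Pi$ be flat
of rank $h$. Put $H=S(\Pi)-M\T\Pi M-M\T\Pi W-W\T\Pi M$. Then w.h.p.
\[
\norm{\Pi W}\lp\omega\sqrt{h+q},\qquad
\norm H\lp\omega^2\big(q+\sqrt{qh}+h/t\big).
\]
If $\Pi=bb\T$, then w.h.p.
$\big|\tr S(\Pi)-\norm{M\T b}^2\big|\lp\omega\norm{M\T b}+\omega^2\sqrt q$.
\end{lemma}

\begin{lemma}\label{l:screen}
Let $\rho(T)$ be the minimum of $\norm{\Sigma^{1/2}(C^*-B)}_F^2$ over matrices
$B$ whose nonzero rows lie in $T$. Assume Conditions \ref{c1} and \ref{c2} and
$t\ge1$. If Step 1 screens, then w.h.p.\ its output satisfies
$\rho(T)\lp\omega^2s\sqrt q/n$.
\end{lemma}

\begin{lemma}\label{l:ising}
Let $v\in\{\pm1\}^q$ have probabilities proportional to $\exp(v\T Jv/2)$,
where $J$ is symmetric and $\norm J\le1/8$. Then
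$\E e^{\inner{a,v}}\le e^{\norm a^2}$ for all $a\in\R^q$.
\end{lemma}

\subsection{Proof of Theorem \ref{t:up}}

The loss is always at most $4$, and $\pc\ge1/N$. We may thus assume that $N$
is large and $m\ge\Kc$, so that $t\ge1$, and it suffices to bound the loss
outside an event of probability $1/N$.

On the last fold, $\tY\widehat v_k=XC^*\widehat v_k+W\widehat v_k$, and
$C^*\widehat v_k$ is $s$-sparse. Bernstein's inequality and \eqref{W} give
$\norm{X\T W\widehat v_k}_\infty\lp\omega\sqrt n$, so
$\lambda\ge4\norm{X\T W\widehat v_k}_\infty/n_0$ w.h.p. By \cite{rwy} and
Condition \ref{c2}, w.h.p.
\begin{equation}\label{RE}
\norm{Xz}^2\gtrsim n_0\norm z^2\quad\text{whenever}\quad
\norm z_1\le4\sqrt s\,\norm z .
\end{equation}
The standard Lasso bound \cite{brt} then gives
$\norm{\widehat u_k-C^*\widehat v_k}^2\lesssim s\lambda^2\lp\omega^2s/n$.
Projecting the columns does not increase the error, so
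\[
\norm{\hC-C^*}_F^2\le\sum_{k\le r}\norm{\widehat u_k-C^*\widehat v_k}^2
+\norm{C^*(I-\widehat V\widehat V\T)}_F^2\lp\omega^2\Kc/n
\]
by Lemma \ref{l:sub}. Divide by $q$. \qed

\subsection{Proof of Proposition \ref{p:stat}}

\underline{\bf Lower bound.} The Kullback--Leibler divergence between the data
under $C$ and under $C'$ is at most $\kappa t\norm{C-C'}_F^2/(2\sigma^2)$. We
use two hypercubes in $\mathcal C$. In the first, the top $r$ rows have entries
$\pm a$ with $a^2=c\min\{1/r,\sigma^2/t\}$. In the second, each column of an
$s\times r$ matrix with entries $\pm a$ is repeated $\lfloor q/r\rfloor$
times, with $a^2=c\min\{1/s,\sigma^2r/m\}$. All other entries vanish. For
small $c$, neighbors have divergence at most $1/2$. Assouad's lemma gives
risks of order $ra^2$ and $sa^2$, respectively, and the larger is of order $\ps$.

\underline{\bf Upper bound.} Use all subjects as one fold. Choosing the support
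and discretizing the two factors gives an $N^{-2}$-net of $\mathcal C$ in
Frobenius norm with log-cardinality $\lesssim\Ks\log N$. Let $\hC$ minimize
$\norm{\tY-XC}_F$ over the net points with $\norm{XC}_{\max}\le\log N$, and
let it be zero if there are none. For large $N$, w.h.p.\ the net point $C_0$
nearest to $C^*$ is feasible and $\norm{X(C^*-C_0)}_F\le1$. Then
$\Delta=X(\hC-C_0)$ satisfies
$\norm\Delta_F^2\le2\inner{W,\Delta}+2\norm\Delta_F$. Bernstein's inequality
and a union bound over the net give
$\inner{W,\Delta}\lp\omega\sqrt{\Ks}\norm\Delta_F+\omega^2\Ks$ w.h.p. Hence
$\norm\Delta_F^2\lp\omega^2\Ks$. Apply \eqref{RE} to the $2s$-sparse columns
of $\hC-C_0$. \qed

\subsection{Proof of Theorem \ref{t:low}}

In case (a), encoding the clique in the outcomes would lose too much signal.
Instead we generate the outcomes without looking at the graph and encode the
clique in the design. This is possible because the outcomes do not change when
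the factor scores and loadings of a connected component of $\M$ change sign
together. The graph will supply these signs. The proof has six parts.

\medskip\underline{\bf Choice of parameters.} Suppose that
$\mathcal R(\hC)<N^{-\epsilon}\pc$ along a subsequence. Proposition
\ref{p:stat} gives $\ps\lesssim N^{-\epsilon}\pc$. Hence $t\ge1$ and
$\sqrt{qd}\gtrsim N^\epsilon(q+s)$ for large $N$. Since $s\ge r\sqrt d$,
\begin{equation}\label{gap}
d\gtrsim N^{2\epsilon}q,\qquad q\gtrsim N^{2\epsilon}r^2 .
\end{equation}
Set $\gamma=\epsilon/10$, $h=\lceil11\log N\rceil$ and
\begin{equation}\label{theta}
\theta^2=N^{-3\gamma}\min\{1/r,\ \sigma^2\sqrt{qd}/m\},
\qquad\text{so that}\qquad r\theta^2\ge N^{-3\gamma}\pc/2 .
\end{equation}
Take $|\mathsf A|=2d$ and $k_A=\lfloor N^{-\gamma}\sqrt d\rfloor$. Let the cell
size $b$ be the power of two in $[N^\gamma\sqrt q,2N^\gamma\sqrt q)$, and let
$k_B=\lceil q/b\rceil$. By \eqref{gap}, these parameters fall under Condition
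\ref{c3} with $\delta=\gamma/2$. We construct a test whose errors vanish.

Split $\mathsf A$ into fixed halves $\mathsf A_1$ and $\mathsf A_2$. Under
$H_1$, let $k_1$ and $k_2=k_A-k_1$ count their clique vertices. With
probability $1-o(1)$, $k_1\in[k_A/3,2k_A/3]$. The test makes one run for each
integer in this range, and under $H_1$ we analyze the run with the correct
value. Let $u,u'\in\R^d$ be the normalized indicators of the clique in the two
halves.

\medskip\underline{\bf From the graph to Gaussian matrices.} The symbols
$G,G',G_1,\dots$ denote independent matrices of standard Gaussian entries. For
$\beta=c/\sqrt{\log N}$ there is a polynomial-time randomized map that sends the
bit $1$ to $\mathcal N(\beta,1)$ and a fair bit to $\mathcal N(0,1)$, each
within total variation $O(N^{-3})$; this is the Gaussian rejection kernel of
\cite{bbh}, following \cite{mw}. Apply it to the adjacency blocks
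$\mathsf B\times\mathsf A_1$ and $\mathsf A_1\times\mathsf A_2$.

In the first block, multiply the rows of each cell by an orthogonal Hadamard
matrix. As in the rotations of \cite{bb}, this spreads the one clique vertex of
the cell into a vector with entries $\pm b^{-1/2}$. Keep $q$ rows. Then split
each block $Z$ into $(Z+G)/\sqrt2$ and $(Z-G)/\sqrt2$. Given the clique, and up
to total variation $o(1)$, we obtain four matrices with independent standard
Gaussian noise:
\[
Z_1,Z_2\in\R^{q\times d}\ \text{with mean}\ \mu\,\xi u\T,\qquad
L_1,L_2\in\R^{d\times d}\ \text{with mean}\ \nu\,u{u'}\T .
\]
Here $\xi\in\{\pm1\}^q$ is unknown, and
\begin{equation}\label{munu}
\mu^2=\frac{\beta^2k_1}{2b}\asymp\frac{N^{-2\gamma}\sqrt{d/q}}{\log N},\qquad
\nu^2=\frac{\beta^2k_1k_2}2\asymp\frac{N^{-2\gamma}d}{\log N}.
\end{equation}
Under $H_0$ all four means are zero.

We use one more device from \cite{bb}. If $Z=\Theta+G$, and $A$ is independent
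of $G$ with $\norm A\le1$, define
\[
A\star Z=AZ+(I-AA\T)^{1/2}G' .
\]
Then $A\star Z-A\Theta$ is a standard Gaussian matrix, independent of $A$ and
of all the other randomness. A run aborts if a norm constraint fails. We check
that this has probability $o(1)$ under $H_1$, so it costs $o(1)$ in total
variation.

\medskip\underline{\bf A layer of rank one in case (a).} Draw $\M$ and regard
it as a bipartite graph on subjects and responses. The number of responses in
the component of a given response is dominated by the total progeny of a
branching process. Its offspring variable $O$ is a sum of
$\mathrm{Bin}(n,\alpha)$ independent $\mathrm{Bin}(q,\alpha)$ variables. Since
$t\alpha q\le1/4$ and $t\ge1$,
\[
\E2^O\le\exp\{t(e^{\alpha q}-1)\}\le e^{1/2}.
\]
The progeny therefore exceeds $h$ with probability at most
$(e^{1/2}/2)^h\le N^{-2}$. Together with Chernoff bounds, this shows that with
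probability $1-o(1)$ every component has at most $h$ responses and $\lp t$
subjects, and the number $n_1$ of subjects with an outcome is at most $2m$.
Otherwise abort. Choose one response in each component that has one, and let
$\pi(\cdot)$ map each vertex of that component to the chosen response.

Put $\eta=h\theta^2/\sigma^2=o(1)$, and let $\tau^2\in[3\eta,6\eta]$ solve
$\tau^2-\tau^4=3\eta$. By \eqref{gap}--\eqref{munu},
\begin{equation}\label{budget}
\eta(m+d)/\nu^2\lp N^{-\gamma},\qquad \eta t/\mu^2\lp N^{-\gamma}.
\end{equation}
Draw a standard Gaussian $X_0\in\R^{n_1\times d}$ and compute
\begin{align*}
X_1&=(\tau X_0/\nu)\star L_1=\tau X_0u{u'}\T+G_1,\\
X_2&=(\tau X_1/\nu)\star L_2\T=(\tau^2X_0u+\tau G_1u')u\T+G_2 .
\end{align*}
Both operations are allowed by \eqref{budget}, because
$\norm{X_0}^2+\norm{X_1}^2\lesssim m+d$ w.h.p. The rows of $X_0-X_2$ are
independent centered Gaussian vectors. Their variance along $u$ is
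$(1-\tau^2)^2+\tau^2+1=2-3\eta$. Their component orthogonal to $u$ is
independent of this one and has variance $2$ in every direction. So their
covariance is $2I-3\eta uu\T$.

Next draw $w\sim\mathcal N(0,I_{n_1})$. Let $A\in\R^{n_1\times q}$ have
entries $A_{i,\pi(i)}=\sqrt{3\eta}\,w_i/\mu$ and zeros elsewhere. Its columns
have disjoint supports of size $\lp t$, so $\norm A^2\lp\eta t/\mu^2$ w.h.p.,
and $\norm A\le1$ by \eqref{budget}. With $\widetilde w_i=\xi_{\pi(i)}w_i$ we
have $A\star Z_1=\sqrt{3\eta}\,\widetilde wu\T+G_3$. Define
\[
X=(X_0-X_2+A\star Z_1)/\sqrt3 .
\]
Given the clique and $\M$, the pairs $(x_i,\widetilde w_i)$ are independent,
$\widetilde w_i\sim\mathcal N(0,1)$, and $x_i-\sqrt\eta\,\widetilde w_iu$ is
$\mathcal N(0,I-\eta uu\T)$ and independent of $\widetilde w_i$. Hence
\begin{equation}\label{reverse}
x_i\sim\mathcal N(0,I_d),\qquad
\widetilde w_i=\sqrt\eta\,\inner{x_i,u}+\sqrt{1-\eta}\,z_i,
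\end{equation}
where $z_i$ is standard Gaussian and independent of $x_i$. The idea of
cancelling a positive spike with a negative one comes from the reduction to
mixtures of regressions in \cite{bb}.

Finally draw independent uniform signs $\chi_1,\dots,\chi_q$. For each subject
$i$, draw a vector $(e'_{ij})_{j:(i,j)\in\M}$ from
$\mathcal N(0,\sigma^2\{I-(1-\eta)\mathbf 1\mathbf 1\T/h\})$. This is a valid
covariance because a subject has at most $h$ outcomes. Set
\[
y_{ij}=\chi_j(\sigma w_i/\sqrt h+e'_{ij})\quad\text{for }(i,j)\in\M,
\qquad v_j=\chi_j\xi_{\pi(j)} .
\]
If $(i,j)\in\M$, then $\pi(i)=\pi(j)$, and \eqref{reverse} gives
\[
y_{ij}=\theta v_j\inner{x_i,u}
+\chi_j\big\{\sigma\sqrt{(1-\eta)/h}\;\xi_{\pi(i)}z_i+e'_{ij}\big\}.
\]
The last terms are independent $\mathcal N(0,\sigma^2)$ variables, independent
of $X$. Moreover, $v$ is uniform on $\{\pm1\}^q$ and independent of $(u,\M)$.
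We have thus generated model \eqref{model} with coefficient matrix $\theta uv\T$.

\medskip\underline{\bf A layer of rank one in case (b).} Draw $\M$, a standard
Gaussian $X\in\R^{n\times d}$, and signs $\chi_j$. Put $\pi(j)=j$ and
$v_j=\chi_j\xi_j$. Let $X^{(j)}$ consist of the rows for which response $j$ is
observed. W.h.p.\ $\norm{X^{(j)}}^2\lesssim t+d\lp t$. Since
$\theta^2t/(\sigma^2\mu^2)\lp N^{-\gamma}$, we may take the observed part of
column $j$ to be
\[
\sigma\Big\{\Big(\frac{\chi_j\theta}{\sigma\mu}X^{(j)}\Big)\star(Z_1\T e_j)\Big\}
=\theta v_jX^{(j)}u+\mathcal N(0,\sigma^2I).
\]
This is again model \eqref{model} with coefficient matrix $\theta uv\T$.

\medskip\underline{\bf Superposition of $r$ layers.} In both cases, extend $X$
to an $n\times p$ matrix with fresh standard Gaussian entries, and extend $u$
by zeros. Let $(u_1,v_1)=(u,v)$. Draw $r-1$ further independent pairs
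$(u_k,v_k)$ with the same law, and add $\theta\sum_{k\ge2}Xu_kv_k\T$ to the
observed outcomes. The coefficient matrix becomes
$C^*=\theta\sum_{k\le r}u_kv_k\T$. It has at most $rk_1\le s$ nonzero rows. Its
columns are Rademacher sums, of norm $\lp\theta\sqrt r\le N^{-\gamma}$ w.h.p.
So $C^*\in\mathcal C$ w.h.p. Run the estimator. Markov's inequality and
\eqref{theta} give
\[
\norm{\hC-C^*}_F^2=o_P(r\theta^2q).
\]

Let $F_k=u_kv_k\T/\sqrt q$. The Gram matrix of $F_1,\dots,F_r$ is the entrywise
product of the correlation matrix $(u_k\T u_l)$ and the matrix $(v_k\T v_l/q)$.
By Schur's inequality its norm is at most that of the second factor, which is
$O(1)$ w.h.p.\ because $r\le q$. Hence
$\sum_k\inner{\hC-C^*,F_k}^2=o_P(r\theta^2q)$. The data depend on the $r$ pairs
only through $C^*$, so the terms of this sum are exchangeable. It follows that
$\inner{\hC-C^*,F_1}=o_P(\theta\sqrt q)$.

Let $\Xi$ consist of the first $d$ rows of
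\[
\hC-\theta\sum_{k\ge2}u_kv_k\T=\hC-C^*+\theta\sqrt q\,F_1 .
\]
The test can compute $\Xi$, and with probability $1-o(1)$,
\begin{equation}\label{corr}
\inner{\Xi,F_1}\ge\norm\Xi_F/(2\sqrt r)>0 .
\end{equation}

\underline{\bf The test.} Let $Q\in\R^{q\times q}$ have entries
$Q_{j,\pi(j)}=\chi_j/\sqrt h$ and zeros elsewhere. Then $\norm Q\le1$, and
$Q\star Z_2=\mu h^{-1/2}vu\T+G_4$ with $G_4$ independent of $\Xi$. Reject $H_0$
if some run does not abort, has $\Xi\ne0$, and satisfies
\[
\inner{Q\star Z_2,\Xi\T}/\norm\Xi_F>\log N .
\]
Under $H_0$, each of the at most $N$ statistics is standard Gaussian given its
$\Xi$, so the test rejects with probability $o(1)$. Under $H_1$, by
\eqref{gap}, \eqref{munu} and \eqref{corr}, the statistic of the correct run is
a standard Gaussian plus a shift of at least
$\mu\sqrt{q/(4rh)}\ge N^\gamma$, with probability $1-o(1)$. Both errors tend to
zero, which contradicts Condition \ref{c3}. \qed

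\subsection{Proof of Corollary \ref{cor}}

We have $m^*/2\le\Kc\le rm^*$. Part (i) follows from Theorem \ref{t:up}, and
part (iii) from Proposition \ref{p:stat}. In part (ii), if $m\le q+s$, then
Proposition \ref{p:stat} bounds the risk below by a constant. Otherwise
$m\le N^{-\epsilon}(m+\sqrt{nq})$, so for large $N$ case (a) of Theorem
\ref{t:low} applies, with $\pc=1$. \qed

\subsection{Proof of Theorem \ref{t:ld}}

Dividing $Y$ by $\sigma$, we may take $\sigma=1$ and
$\theta^2\le N^{-\epsilon}\min\{1,\sqrt{qd}/m\}$. Since $q\le d\le n$,
\begin{equation}\label{small}
\theta^4\alpha^2nq\le N^{-2\epsilon},\qquad
\theta^2(1+\alpha q)\le2N^{-\epsilon}.
\end{equation}
Let $Y_0=P_\M(Y)$ have rows $y_i$, and let subject $i$ have $k_i$ outcomes. Write
$\off(\cdot)$ for a matrix with its diagonal set to zero. Put
\[
a_i=(1+\theta^2k_i)^{-1},\quad \eta_i=1-a_i,\quad A=\theta\diag(a_i)Y_0,\quad
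J_l=\theta^2\sum_ia_i^l\off(y_iy_i\T)
\]
for $l=1,2$. Gaussian conditioning gives the following description. Given
$(\M,Y_0)$, the vectors $u$ and $v$ are independent, $u$ has its prior law, and
$v$ has probabilities proportional to $\exp(v\T J_1v/2)$. Given also $u$ and
$v$, the rows of $X$ are independent with laws
$\mathcal N((Av)_iu,\,I-\eta_iuu\T)$.

\medskip\underline{\bf A likely event.} To bound $\norm{J_l}$, we may condition
on $v=\mathbf 1$ by sign symmetry. The summands $J_{l,i}$ of $J_l$ are then
independent. For distinct $j,j',j''$, the complete responses satisfy
\[
\E y_{ij}y_{ij'}=\theta^2,\qquad \E y_{ij}^2y_{ij'}^2\le6,\qquad
0\le\E y_{ij}y_{ij'}y_{ij''}^2\le4\theta^2 .
\]
The weights $a_i^l$ lie in $[0,1]$ and depend only on $\M$. Bounding norms by
row sums, we get
\[
\norm{\E J_l}\le\theta^4\alpha^2nq,\qquad
\Big\|\sum_i\E J_{l,i}^2\Big\|\lesssim\theta^4\alpha^2nq(1+\theta^2\alpha q).
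\]
Also $\norm{J_{l,i}}\le\theta^2\norm{y_i}^2$, so
$(\E\max_i\norm{J_{l,i}}^2)^{1/2}\lp\theta^2(1+\alpha q)$. By \cite{tropp2},
\[
\E\norm{J_l-\E J_l}\lp\Big\|\sum_i\E J_{l,i}^2\Big\|^{1/2}
+\big(\E\max_i\norm{J_{l,i}}^2\big)^{1/2}.
\]
Thus \eqref{small} gives $\E\norm{J_l}\lp N^{-\epsilon}$.

The off-diagonal part of $A\T A$ is $J_2$, whose Frobenius norm is at most
$\sqrt d\,\norm{J_2}$. The diagonal part has expected squared Frobenius norm
$\lesssim\theta^4qt^2\le N^{-2\epsilon}d$. Finally,
$\E\norm\eta^2\le\theta^4(m+m^2/n)\le2N^{-2\epsilon}d$. By Markov's
inequality, with probability $1-o(1)$,
\begin{equation}\label{good}
\norm{J_1}\le1/8,\qquad \norm{A\T A}_F+\norm\eta\le N^{-\epsilon/2}\sqrt d .
\end{equation}

\underline{\bf Hermite coefficients.} Condition on $(\M,Y_0)$ satisfying
\eqref{good}. Let $g\sim\mathcal N(0,I_n)$ be independent, and define the
complex vector $\zeta=Av+\mathrm i\diag(\eta)^{1/2}g$. The conditional law of
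$X$ gives
\[
\E\exp\big(\inner{Z,X}-\norm Z_F^2/2\big)=\E\exp\inner{Z,\zeta u\T}
\qquad\text{for all }Z\in\R^{n\times p},
\]
where inner products are bilinear. Comparing coefficients, the orthonormal
Hermite polynomials satisfy
$\E\mathsf h_\beta(X)=\E(\zeta u\T)^\beta/\sqrt{\beta!}$. With primes denoting
conditionally independent copies, the multinomial theorem yields
\begin{equation}\label{herm}
\sum_{|\beta|=l}\{\E\mathsf h_\beta(X)\}^2
=\frac1{l!}\,\E\inner{u,u'}^l\;\E\inner{\zeta,\zeta'}^l .
\end{equation}

The variable $\lfloor\sqrt d\rfloor\inner{u,u'}$ is hypergeometric with mean at
most one, so $\E\inner{u,u'}^l\le(cl/\sqrt d)^l$. By Lemma \ref{l:ising}, the
vector $z=(v,g)$ is sub-Gaussian with a constant parameter. Write
$\inner{\zeta,\zeta'}=z\T\Gamma z'$. The entries of $\Gamma$ have the same moduli
as those of the Gram matrix of the columns of $(A,\diag(\eta)^{1/2})$, so
\[
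\norm\Gamma_F=\norm{AA\T+\diag(\eta)}_F\le N^{-\epsilon/2}\sqrt d .
\]
Apply the sub-Gaussian moment bound first to $z$, and then, using Minkowski's
inequality, to the coordinates of $\Gamma z'$. This gives
$\E|z\T\Gamma z'|^l\le(cl\norm\Gamma_F)^l$. Hence \eqref{herm} is at most
$(clN^{-\epsilon/2})^l$, and its sum over $1\le l\le N^{\epsilon/4}$ is
$\lesssim N^{-\epsilon/2}$ for large $N$. Expand $f$ in the Hermite basis and
apply the Cauchy--Schwarz inequality. \qed

\section{Proofs of Lemmas}\label{appB}

\subsection{Proof of Lemma \ref{l:gram}}

In the sum $\Pi W=\sum_{i,j}W_{ij}(\Pi e_i)e_j\T$, the two variance parameters
are $\lp\omega^2q$ and $\lp\omega^2h$. By flatness and \eqref{W}, each term has
norm $\lp\omega\sqrt{h/t}$. Matrix Bernstein gives the first claim.

For the second, write $H=H_1+\diag(\sum_i\Pi_{ii}\zeta_{ij})_{j\le q}$, where
\begin{align*}
H_1&=\sum_{(i,j)\ne(i',j')}\Pi_{ii'}W_{ij}W_{i'j'}e_je_{j'}\T,\\
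\zeta_{ij}&=W_{ij}^2-(1-\alpha)\tY_{ij}^2-\sigma^2
=\alpha\tY_{ij}^2-2M_{ij}\tY_{ij}+M_{ij}^2-\sigma^2 .
\end{align*}
The terms of order $\alpha^{-2}$ have cancelled, so $|\zeta_{ij}|\lp\omega^2$.
The $\zeta_{ij}$ are independent, and centered up to the negligible truncation
bias. Since $\sum_i\Pi_{ii}^2\le h$, Hoeffding's inequality shows that the
diagonal matrix has norm $\lp\omega^2\sqrt h$ w.h.p.

Let $W'$ be an independent copy of $W$. The decoupling inequality of \cite{dlp}
states that $P(\norm{H_1}>x)\le cP(c\norm{H_2}>x)$, where $H_2$ is obtained from
$H_1$ by replacing $W_{i'j'}$ with $W'_{i'j'}$. That is,
\[
H_2=W\T\Pi W'-\diag\Big(\sum_i\Pi_{ii}W_{ij}W'_{ij}\Big)_{j\le q}.
\]
By Bernstein's inequality, the diagonal matrix here has norm
$\lp\omega^2(\sqrt h+h/t)$. Flatness gives $\norm{\Pi e_i}^2\lp h/n$ and
$\norm{\Pi e_i}_\infty\lp h/n$, so another application gives
\[
\max_i\norm{W\T\Pi e_i}\lp\omega\sqrt{qh/n}+(\sigma/\alpha)h/n .
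\]
Condition on $W$, and write $W\T\Pi W'=\sum_{i,j}W'_{ij}(W\T\Pi e_i)e_j\T$. Both
variance parameters are $\lp\omega^2q\norm{\Pi W}^2\lp\omega^4q(h+q)$. Each term
has norm $\lp\omega^2(\sqrt{qh/t}+h/t)$. Matrix Bernstein proves the second
claim.

If $\Pi=bb\T$, then $\tr S(\Pi)-\norm{M\T b}^2=2b\T WM\T b+\tr H$. The first
term is $\lp\omega\norm{M\T b}$ in absolute value by Bernstein's inequality. The
variables $H_{jj}$ are independent, have negligible means, and are always at
most $\omega^2N^c$ in absolute value. The second claim, applied to a single
column, gives $|H_{jj}|\lp\omega^2$ w.h.p. Truncating at this level and applying
Hoeffding's inequality gives $|\tr H|\lp\omega^2\sqrt q$ w.h.p. \qed

\subsection{Proof of Lemma \ref{l:screen}}

The population part of the argument is the usual analysis of forward selection
\cite{dk}. Fix the current set $T$. By Condition \ref{c2},
$|T|\le sR\le n_0/2$. Let $B$ attain $\rho=\rho(T)$, put $\Delta=C^*-B$, and let
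$g_a\T$ be row $a$ of $\Sigma\Delta$. Then $g_a=0$ for $a\in T$, and the nonzero
rows of $\Delta$ lie in $T\cup T^*$, where $T^*$ is the row support of $C^*$. We
have $\rho=\inner{\Delta,\Sigma\Delta}$ and $\norm\Delta_F^2\le\kappa\rho$, so the
Cauchy--Schwarz inequality gives the first bound in
\begin{equation}\label{greedy}
\sum_{a\in T^*\setminus T}\norm{g_a}^2\ge\rho/\kappa,\qquad
\rho(T\cup U)\le\rho-\kappa^{-1}\sum_{a\in U}\norm{g_a}^2 .
\end{equation}
The second holds for every $U$, by adding $g_a\T/\kappa$ to row $a$ of $B$ for
$a\in U$.

Fix $a\notin T$, and let $X_T$ consist of the columns in $T$. Gaussian
regression gives $Xe_a=X_T\beta_a+\tau_az$, where
$\tau_a^2\in[1/\kappa,\kappa]$ and $z$ is standard Gaussian and independent of
$X_T$. It also gives $X\Delta=zg_a\T/\tau_a+F$. Here $F$ is independent of
$(X_T,z)$ and has i.i.d.\ centered Gaussian rows whose covariance has trace at
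most $\rho$. Therefore
\[
M\T b_a=\norm{(I-\Pi_T)z}\,g_a/\tau_a+F\T b_a .
\]
W.h.p.\ $\norm{(I-\Pi_T)z}^2\in[n_0/4,2n_0]$ and
$\norm{F\T b_a}^2\lesssim\rho\log N$. By Lemma \ref{l:gram}, there are constants
$c_1,c_2$ depending only on $\kappa$ such that w.h.p., for all $a\notin T$,
\[
c_1n_0\norm{g_a}^2-\varepsilon\le\tr S(b_ab_a\T)\le c_2n_0\norm{g_a}^2+\varepsilon,
\]
where $\varepsilon=c\rho\log N+c(\log N)^c\omega^2\sqrt q$.

If fewer than $s$ indices remain, the new value of $\rho$ is zero. Otherwise
compare the total score of the selected set $U$ with that of an $s$-subset of
$T^c$ containing $T^*\setminus T$. This gives
$c_2\sum_{a\in U}\norm{g_a}^2\ge c_1\rho/\kappa-2s\varepsilon/n_0$. Condition
\ref{c2} makes $s\log N/n_0$ as small as we wish, so \eqref{greedy} yields
\[
\rho(T\cup U)\le(1-c_3)\rho+c(\log N)^c\omega^2s\sqrt q/n,\qquad
c_3=\frac{c_1}{2c_2\kappa^2}.
\]
Since $\rho(\emptyset)\le\kappa q$, the contribution of the initial value is at
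most $1/N$ after $R$ rounds. \qed

\subsection{Proof of Lemma \ref{l:sub}}

Work on fold $R+1$, and let $\Pi=\Pi_T$ have rank $h$. If Step 1 does not screen,
then $h\le d$ and $\rho(T)=0$. If it does, then $h\le sR$ and
$s\sqrt q\le2r\sqrt{qd}$. In both cases $r\sqrt{qh}\lp\Kc\le m$, and hence
$h/t\lp\sqrt{qh}$. Lemmas \ref{l:gram} and \ref{l:screen} give, w.h.p.,
\begin{equation}\label{two}
r\norm H\lp\omega^2\Kc,\qquad
\norm{(I-\Pi)M}_F^2\lp n\rho(T)\lp\omega^2\Kc .
\end{equation}
For the second bound we used $\norm{(I-\Pi)M}_F\le\norm{X(C^*-B)}_F$, with $B$
attaining $\rho(T)$.

Let $\widehat P=\widehat V\widehat V\T$, and let $P$ be a projection of rank $r$
with $C^*P=C^*$. Put $\Delta=\Pi M(I-\widehat P)=\Pi M(P-\widehat P)$. The
inequality $\tr\{(\widehat P-P)S(\Pi)\}\ge0$ reads
\[
\norm\Delta_F^2\le-2\inner{\Delta,W}+\tr\{(\widehat P-P)H\}.
\]
Let $\Pi'$ project onto the column space of $\Pi M$. It is flat w.h.p.\ and has
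rank at most $r\le q$. By Lemma \ref{l:gram},
\[
|\inner{\Delta,W}|\le\norm\Delta_F\sqrt r\,\norm{\Pi'W}\lp
\omega\sqrt{rq}\,\norm\Delta_F .
\]
The trace is at most $2r\norm H$. Thus $\norm\Delta_F^2\lp\omega^2\Kc$, and
\eqref{two} gives $\norm{XC^*(I-\widehat P)}_F^2\lp\omega^2\Kc$. The columns of
$C^*(I-\widehat P)$ are $s$-sparse, so \eqref{RE}, applied on this fold,
completes the proof. \qed

\subsection{Proof of Lemma \ref{l:ising}}

We use the Gaussian decomposition of Bauerschmidt and Bodineau \cite{bauer}.
Replacing $J$ by $\Lambda=J+I/4$ does not change the law of $v$, and
$I/8\preceq\Lambda\preceq I/2$. Tilt this law by $e^{\inner{a,v}}$, and put
$z=\Lambda v+\Lambda^{1/2}g$ with $g$ standard Gaussian. The joint density is
proportional to $\exp\{-z\T\Lambda^{-1}z/2+\inner{z+a,v}\}$.

Given $z$, the coordinates of $v$ are independent with means $\tanh(z_j+a_j)$.
The negative log-density of $z$ has Hessian at least
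$\Lambda^{-1}-I\succeq I$, so $z$ satisfies a Poincar\'e inequality with constant
one. The law of total variance gives
$\operatorname{Var}\inner{x,v}\le2\norm x^2$ for all $x$, under every tilt. Thus
$a\mapsto\log\E e^{\inner{a,v}}$ has Hessian at most $2I$. Its value and, by
symmetry, its gradient vanish at zero. \qed

\end{document}
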